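# The Explosion Threshold of Biased Nets with Capped Sibling Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sibling bias of biased net theory can make a network explode in density. A proposed remedy is to dichotomize the bias, so that only the first shared parent of a pair counts. We show that no fixed cap of this kind removes the phase transition, and we locate the transition exactly. For the dichotomized model with $n$ vertices, sibling parameter $\sigma$ and fixed baseline degree, the equilibrium mean degree is bounded when $n\sigma^2$ stays below $2.4554\ldots$ and exceeds $1.12\sqrt n$ when it stays above. More generally, the equilibrium selects the largest solution of a mean-field equation, because rare hubs destroy every sparser state. At the same threshold, the cost of perfect sampling jumps from $\Theta(\log n)$ sweeps to $\exp\Theta(n\log n)$.

## 1 Introduction

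Biased nets describe ties as the result of random "bias events" generated by other ties (Rapoport, 1957; Skvoretz et al., 2004). Under the sibling bias, each vertex pointing to both $i$ and $j$ gives the tie $i\to j$ a chance $\sigma$ to form. Butts (2018) recast these models as equilibria of Markov chains and sampled them exactly by Coupling From The Past (Propp and Wilson, 1996). His simulations showed an abrupt rise in density as $\sigma$ increases. On 25 vertices this rise became smooth once the sibling statistic was dichotomized, and he concluded that dichotomization eliminates the transition. Butts (2024) also presents it as a way to avoid density explosion.

A cap certainly keeps the density of order $\sigma$. Does it keep a large network *sparse*, and if not, where does sparseness end? The difficulty is that the equilibrium has no known closed form. A mean-field calculation offers two stable densities, but does not say which one carries the equilibrium mass.

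Earlier work leaves this selection problem open. For dense exponential family random graphs, competing fixed points cause slow mixing (Bhamidi et al., 2011), and a variational principle decides between them (Chatterjee and Diaconis, 2013). That principle relies on an explicit Gibbs measure. For closure dynamics, Grindrod et al. (2012) found bistability heuristically, and Di Giovacchino et al. (2021) proved it for an approximating chain that records only the edge count. Bloznelis and Marma (2024) study sparse equilibria when closure rates are discounted by degree. The closest sharp threshold we know is that of Korándi et al. (2016), whose triadic process starts from a star and spreads when the closure probability exceeds $1/(2\sqrt n)$. That process never deletes an edge, so no question of equilibrium arises.

Here we solve the selection problem for the full chain, with any fixed cap. The denser state takes over as soon as it exists. A few vertices that briefly point to everyone are enough to create it, and such hubs appear after time $e^{O(n\log n)}$. Most of our work goes into showing that the dense state then lasts much longer than this. The use of a star as a seed recalls Korándi et al., and hubs are familiar as cheap large deviations in sparse random graphs (see Cook and Dembo, 2022).

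Section 2 determines the equilibrium density. Section 3 applies the result to networks of fixed baseline degree and to the running time of the perfect sampler. Section 4 treats additional biases.

### 1.1 Notation and Basic Concepts

We identify loopless digraphs on $\{1,\dots,n\}$ with their adjacency matrices. A digraph $y$ has $|y|$ edges and mean degree $|y|/n$. For $i\ne j$, let $S_{ij}(y)=\sum_k y_{ki}y_{kj}$ count the *shared parents* of $i$ and $j$, and put $S_{ii}=0$. Fix an integer cap $r\ge1$. Given a baseline probability $d>0$ and a sibling parameter $\sigma$, set
$$f(k)=1-(1-d)(1-\sigma)^{\min(k,r)},\qquad q=f(r).$$
The dichotomized model is $r=1$. Note that $0\le f(k+1)-f(k)\le\sigma$.

Each ordered pair of distinct vertices has an independent rate-one Poisson clock, and each ring carries a uniform coin in $[0,1]$. When $(i,j)$ rings, $y_{ij}$ becomes 1 if the coin is below $f(S_{ij}(y))$, and 0 otherwise. This is Butts's chain in continuous time. A unit of time is one *sweep*, or $n(n-1)$ updates on average.

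All our processes use the same clocks and coins:

- $Y(t)$ is the stationary chain, and $Y$ is an equilibrium draw.
- $L(t)$ and $U(t)$ start at time 0 from the empty and complete digraphs.
- $H(t)$ is the stationary process that uses $q$ at every update. At each time it is a Bernoulli$(q)$ digraph.

By monotonicity, $L\subseteq Y\subseteq U$ and $Y\subseteq H$, and all four increase with $\sigma$. The coalescence time $\tau=\inf\{t:L(t)=U(t)\}$ has the same law as the depth to which the perfect sampler must look into the past.

For an $n\times n$ matrix $M$, let $M[A,B]$ be the sum of its entries over $A\times B$. Write
$$\|M\|_\square=n^{-2}\max_{A,B}|M[A,B]|,\qquad \|M\|_1=n^{-2}\sum_{i,j}|M_{ij}|,\qquad Q(M)=M^TM/n.$$
The all-ones matrix is $J$, the entrywise product is $\circ$, and scalar functions (including exponentials) act entrywise. By convexity, $|a^TMb|\le n^2\|M\|_\square$ for $a,b\in[0,1]^n$. Hence, if $N$ has entries in $[0,K]$,
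$$\|M^TN/n\|_1\le 2K\|M\|_\square\qquad(M\text{ real}),\tag{1}$$
$$\|M\circ e^{\zeta Q(N)}\|_\square\le e^{|\zeta|K^2}\|M\|_\square\qquad(M,\zeta\text{ complex}).\tag{2}$$
For (1), take one column of $N$ at a time and separate the positive and negative entries of the product. For (2), $Q(N)$ is an average of matrices $aa^T$ with $a\in[0,K]^n$. Thus $\|M\circ Q(N)\|_\square\le K^2\|M\|_\square$, and we sum the exponential series.

The *drift* of a process is the time derivative of its compensator. We use Freedman's (1975) inequality in continuous time (van de Geer, 1995): if a martingale starts at 0, has jumps of size at most $b$, and has predictable quadratic variation at most $v$, then its absolute value at a given time exceeds $a$ with probability at most $2\exp(-a^2/(2(v+ab)))$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\omega(n\log^2n))$, uniformly in the times and sets involved. An intersection of $\exp(O(n\log^2n))$ such events still holds w.o.p.

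## 2 Equilibrium of the Capped Model

Throughout this section we assume
$$\sqrt n\,\sigma\to s\in(0,\infty),\qquad \sqrt n\,d\to\delta\in[0,\infty),\qquad \liminf nd>0.\tag{3}$$
In a Bernoulli digraph of density $x/\sqrt n$, the number of shared parents is approximately Poisson with mean $x^2$. This suggests the equation
$$x=F(x^2),\qquad F(\lambda)=\delta+s\varphi(\lambda),\qquad \varphi(\lambda)=\mathbf E\min(\mathrm{Poi}(\lambda),r).\tag{4}$$
Since $\varphi'(\lambda)=\Pr(\mathrm{Poi}(\lambda)<r)$, the function $\varphi$ is increasing and concave, with $\varphi(\lambda)<\min(\lambda,r)$ for $\lambda>0$.

Let $x^*$ be the largest root of (4). Call $(\delta,s)$ *regular* if $x^*=0$, or if $F(x^2)>x$ for some $x<x^*$ arbitrarily close to $x^*$. Regularity can fail only when the two sides of (4) are tangent at $x^*$.

**Theorem 1.** *If (3) holds and $(\delta,s)$ is regular, then $\|\sqrt n\,Y-x^*J\|_\square\to0$ in probability. In particular, $|Y|/n^{3/2}\to x^*$ in probability.*

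We first define a comparison process that has no hubs, and show that it follows a differential equation for a very long time. We then show that the errors in this equation are repaired as they arise. Finally, we use hubs to place the comparison process inside $Y$.

### 2.1 Definition of the Comparison Process

Fix a constant $K\ge\max(1,\sup_n\sqrt n\,q)$, and put
$$\Delta=\lceil n^{11/20}\rceil,\quad \varepsilon=n^{-1/20},\quad T_0=\lceil30\log n\rceil,\quad T=\lceil\log^4n\rceil,\quad T_{\max}=e^{n\log^2n}.$$
The process $X$ starts empty at time 0. At a ring of $(i,j)$, it compares the coin with the current value of
$$P_{ij}(t)=\begin{cases}0&\text{if $i=j$, or $i$ has outdegree $\Delta$ in $X(t)$},\\ q&\text{otherwise, if }t<T_0,\\ f(S_{ij}(X(t)))&\text{otherwise, if }t\ge T_0.\end{cases}$$
Its outdegrees never exceed $\Delta$, and $X\subseteq H$. It changes state at total rate at most $n^2q+n\Delta=O(n\Delta)$. Define
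$$\Lambda(t)=\sqrt n\int_0^te^{-(t-u)}P(u)\,du,$$
a random matrix with entries in $[0,K]$.

Suppose that an estimate holds w.o.p. at each fixed time. By Fubini's theorem and Markov's inequality, it then holds w.o.p. throughout $[0,T_{\max}]$ outside a set of measure $n^{-2}$. The norms we integrate are always $O(\sqrt n)$, so we may ignore that set inside integrals.

### 2.2 Shared Parent Counts

Although the edges of $X$ are dependent, its shared parent counts are Poisson in an averaged sense.

**Lemma 1.** *For each $t\le T_{\max}$ and each complex $z$ with $|z|=1$, w.o.p.*
$$\|\sqrt nX(t)-\Lambda(t)\|_\square\le\varepsilon,\tag{5}$$
$$\big\|z^{S(X(t))}-e^{(z-1)Q(\Lambda(t))}\big\|_\square=O(\varepsilon).\tag{6}$$

*Proof.* The drift of $X_{ij}$ is $P_{ij}-X_{ij}$. Hence $e^{-(t-u)}(\sqrt nX(u)-\Lambda(u))[A,B]$ is a martingale in $u\in[0,t]$, with jumps at most $\sqrt n$ and predictable variation $O(n^2\Delta)$. Its final value exceeds $\varepsilon n^2$ in size with probability $\exp(-\Omega(n^{27/20}))$. A union bound over $A,B$ gives (5).

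For (6), write $S=S(X(u))$, $Q=Q(\Lambda(u))$ and $w=(1-z)e^{-2(t-u)}$. Then $\dot w=2w$ and $|1-w|\le1$. For $i\ne j$, consider the bounded process
$$Z_{ij}(u)=(1-w)^{S_{ij}}e^{wQ_{ij}},\qquad Z_{ij}(0)=1.$$
Diagonal entries contribute only $O(1/n)$ to (6), and we ignore them. Put
$$\beta=X^TP+P^TX,\qquad \tilde\beta=\frac{\Lambda^TP+P^T\Lambda}{\sqrt n},\qquad \rho_{ij}=\sum_kX_{ki}X_{kj}(P_{ki}+P_{kj}).$$
The count $S_{ij}$ rises by one at rate $\beta_{ij}-\rho_{ij}$ and falls by one at rate $2S_{ij}-\rho_{ij}$. Also $\dot Q=-2Q+\tilde\beta$, so $wQ$ has derivative $w\tilde\beta$. The contribution of the rate $2S_{ij}$ cancels the time derivative of $(1-w)^{S_{ij}}$. The drift of $Z_{ij}$ is therefore
$$wZ_{ij}(\tilde\beta_{ij}-\beta_{ij})-\rho_{ij}w^2(1-w)^{S_{ij}-1}e^{wQ_{ij}},$$
where the last term is zero if $S_{ij}=0$.

By (1) and (5), $\|\tilde\beta-\beta\|_1\le4K\varepsilon$. Moreover $n^{-2}\sum_{i\ne j}\rho_{ij}\le2q\Delta^2/n=O(\varepsilon)$. Since $\int_0^t|w|\,du\le1$, the integrated drift is $O(\varepsilon)$ in $\|\cdot\|_1$.

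One edge change alters at most $2\Delta$ entries of $Z$, each by $O(|w|)$. The martingale part of $Z[A,B]$ thus has jumps $O(\Delta)$ and predictable variation $O(n\Delta^3)$. Its real and imaginary parts exceed $\varepsilon n^2$ in size with probability $\exp(-\Omega(n^{5/4}))$. So w.o.p.
$$\|z^{S}\circ e^{(1-z)Q}-J\|_\square=O(\varepsilon)$$
at $u=t$. Multiplying entrywise by $e^{(z-1)Q}$ and using (2) proves (6). ∎

### 2.3 Reduction to a Differential Equation

Let $F_n(\lambda)=\sqrt n\,\mathbf Ef(\mathrm{Poi}(\lambda))$. This function is increasing and $K$-Lipschitz, with values in $[0,K]$. Uniformly in $\lambda$, we have $F_n\to F$ and $F_n\ge(1-o(1))F$.

**Lemma 2.** *There is a random, continuously differentiable path $W(t)$, $t\ge T_0$, of symmetric matrices with entries in $[\sqrt n\,d,K]$ and $W(T_0)=\sqrt n\,qJ$, with the following properties.*

*(a) For each $t\in[T_0,T_{\max}]$, w.o.p. $\|\sqrt nX(t)-W(t)\|_\square=O(\varepsilon)$.*

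*(b) W.o.p., for every interval $I\subseteq[T_0,T_{\max}]$ of length $2T$ there are $n-o(n)$ vertices, called quiet, such that for all quiet $i,j$ and throughout $I$,*
$$\dot W_{ij}=-W_{ij}+F_n(Q(W)_{ij})+O(n^{-1/60}).$$

*Proof.* By the Fubini argument above, w.o.p. (6) holds for all $z$ outside a set of measure $\varepsilon$. Multiply by $z^{-k}$ and average over the unit circle. This shows that the matrices $\mathbf 1\{S_{ij}=k\}$ and $\Pr(\mathrm{Poi}(Q(\Lambda)_{ij})=k)$ are within $O(\varepsilon)$ in cut norm. Since $f$ is constant from $r$ onward,
$$\|\sqrt nf(S(X))-F_n(Q(\Lambda))\|_\square=O(\varepsilon).$$
By (5), at most $|X|/\Delta=O(\varepsilon n)$ vertices have outdegree $\Delta$. So in cut norm $\sqrt nP(t)$ is within $O(\varepsilon)$ of $\sqrt n\,qJ$ before $T_0$, and of $F_n(Q(\Lambda(t)))$ afterward.

For a matrix path $M$, define
$$(\Gamma M)(t)=e^{-(t-T_0)}\sqrt n\,qJ+\int_{T_0}^te^{-(t-u)}F_n(Q(M(u)))\,du.$$
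Set $W'=\Gamma\Lambda$ and $W=\Gamma W'$. The preceding paragraph gives $\|\Lambda-W'\|_\square=O(\varepsilon)$ throughout $[T_0,T_{\max}]$. By (1), $\|Q(\Lambda)-Q(W')\|_1=O(\varepsilon)$, and hence $\|W'-W\|_1=O(\varepsilon)$. Together with (5), this proves (a).

For (b), let $e_i=n^{-1}\sum_k|W'_{ki}-W_{ki}|$. We have $\dot W=-W+F_n(Q(W'))$ and
$$|Q(W')_{ij}-Q(W)_{ij}|\le K(e_i+e_j).$$
Call $i$ quiet if $e_i\le\varepsilon^{1/3}$ throughout $I$. Each $e_i$ is $2K$-Lipschitz in time, so any other vertex has $\int_Ie_i=\Omega(\varepsilon^{2/3})$. Since $\sum_i\int_Ie_i=O(T\varepsilon n)$, there are $O(T\varepsilon^{1/3}n)=o(n)$ such vertices. ∎

### 2.4 Recovery of Lost Vertices

Lemma 2 loses control of $o(n)$ vertices in each interval, and we need exponentially many intervals. When $\delta=0$, a lost vertex may have no incoming ties, and its recovery starts below the resolution of the differential equation. The next lemma covers this stage.

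Let $x,\kappa>0$ and $0<\alpha\le1/8$ be constants satisfying
$$F((1-2\alpha)x^2)\ge(1+2\kappa)x.\tag{7}$$

**Lemma 3.** *Fix $t_0\in[T_0,T_{\max}-T]$. W.o.p. the following holds for every set $G$ with $|G|\ge(1-3\alpha/2)n$. If $W\ge x$ on $G\times G$ throughout $[t_0,t_0+T]$, then all but $\alpha n/2$ vertices $j$ satisfy*
$$\sum_{i\in G}W_{ij}(t_0+T)\ge n^{99/100}.\tag{8}$$

*Proof.* If $\delta>0$, this follows from $W\ge\sqrt n\,d$. So let $\delta=0$. Then (7) and $\varphi(\lambda)\le\lambda$ give
$$s(1-2\alpha)x\ge1+2\kappa.\tag{9}$$
We find a large subset of $G$ that expands well, and then show that ties received from it multiply.

*Step 1: an expanding set.* Put $g=n^{1/400}$. Call a set $R$ *fertile* if $|R|\ge(1-2\alpha)n$ and, in $X$ throughout $[t_0,t_0+T]$:

- every vertex of $R$ has outdegree less than $\Delta$;
- any two vertices of $R$ have at most $g$ common out-neighbors;
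- every vertex of $R$ has at least $(1+\kappa)/\sigma$ out-neighbors in $R$.

We claim that w.o.p. every $G$ satisfying the hypothesis contains a fertile set.

The union $\bar H$ of the digraphs $H(u)$ over the interval has independent entries, each present with probability at most $(T+1)q$. W.o.p. it has $O(Tn^{3/2})$ edges, so $o(n)$ vertices have outdegree at least $\Delta$ in it. Two given vertices share more than $g$ out-neighbors in $\bar H$ with probability at most $e^{-g}$, independently for disjoint pairs. The probability that $\lceil n/\log n\rceil$ disjoint pairs do so is at most $(n^2e^{-g})^{n/\log n}$. Deleting from $G$ the vertices of large outdegree, and a maximal family of disjoint such pairs, secures the first two conditions at a cost of $o(n)$ vertices.

Choose a constant $h>0$ with $1/h$ an integer and $e^{-h}(1+2\kappa)>1+\kappa$. Cut the interval into cells of length $h$. For a cell starting at $u$, let $X^u$ consist of the edges of $X(u)$ whose clocks do not ring in the cell. This is an independent thinning of at most $n\Delta$ edges. Hoeffding's inequality and Lemma 2(a) give, w.o.p. for every cell,
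$$\|\sqrt nX^u-e^{-h}W(u)\|_\square=O(\varepsilon).\tag{10}$$

Now repeatedly delete any vertex that, in some $X^u$, has fewer than $(1+\kappa)/\sigma$ out-neighbors among the remaining vertices. Suppose this happens $\lceil n/\log n\rceil$ times, leaving a set $B$. Some one cell is responsible for a set $A$ of $\Omega(n/(T\log n))$ of the deletions. For that cell, (9) gives
$$\sqrt nX^u[A,B]\le(1+\kappa+o(1))\frac{|A|n}{s},\qquad e^{-h}W(u)[A,B]\ge e^{-h}(1+2\kappa)\frac{|A|n}{s}.$$
This contradicts (10), since $|A|/(\varepsilon n)\to\infty$. So the deletions stop earlier and leave a fertile set.

*Step 2: growth of indegrees.* Fix a deterministic $R$ with $|R|\ge(1-2\alpha)n$, and follow $X$ from $t_0$ until one of the three conditions fails. For each vertex $j$, let $m_j=\sum_{k\in R}X_{kj}$. Put $m^*=\lceil n^{99/200}\rceil$.

If $m_j\le m^*$, the number of $i\in R\setminus\{j\}$ with $S_{ij}\ge1$ and $X_{ij}=0$ is at least
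$$m_j(1+\kappa)/\sigma-m_j^2g-2m_j=m_j(1+\kappa-o(1))/\sigma.$$
Each of these has $P_{ij}\ge d+(1-d)\sigma$. In all, at least $n/2$ vertices $i\in R$ have $X_{ij}=0$ and $P_{ij}\ge d$. So $m_j$ rises at rate at least $c_0+(1+\kappa/2)m_j$, for a constant $c_0>0$. It falls at rate at most $m_j$.

Different $m_j$ never jump together. Up to the stopping time, they can therefore be coupled to dominate independent birth–death chains on $\{0,\dots,m^*\}$ that start at 0 and have exactly these rates, with no births at $m^*$.

By comparison with a supercritical branching process, such a chain reaches $m^*$ within time $O(\log n)$ with probability bounded below, from any state. It thus misses $m^*$ for time $T$ with probability $\exp(-\Omega(\log^3n))$. By gambler's ruin, each departure from $m^*$ falls below $m^*/2$ before returning with probability $e^{-\Omega(m^*)}$. The expected number of departures is at most $m^*T$. Hence the chain ends below $m^*/2$ with probability $\exp(-\Omega(\log^3n))$.

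It follows that, except with probability $2^n\exp(-\Omega(n\log^3n))$, either $R$ is not fertile or all but $\alpha n/4$ vertices end with $m_j\ge m^*/2$. A union bound makes this true w.o.p. for all $R$ at once.

*Step 3: return to $W$.* Take a fertile $R\subseteq G$. Let $B$ be the set of vertices that end with $m_j\ge m^*/2$ but violate (8). At time $t_0+T$,
$$(\sqrt nX-W)[R,B]\ge|B|\,(n^{199/200}/2-n^{99/100}).$$
Lemma 2(a) gives $|B|=o(n)$, which completes the proof. ∎

### 2.5 Persistence of the Dense State

**Proposition 1.** *For each $\eta>0$ there is a constant $C$ such that, for each $t\in[T_0+C,T_{\max}/2]$, w.o.p. all sets $A,B$ satisfy*
$$\sqrt nX(t)[A,B]\le x^*|A||B|+\eta n^2.$$
*If $(\delta,s)$ is regular, then w.o.p. they also satisfy $\sqrt nX(t)[A,B]\ge x^*|A||B|-\eta n^2$.*

*Proof.* For the upper bound, apply Lemma 2(b) to the interval starting at $t-C$. Let $\bar w$ be the maximum of $W_{ij}$ over quiet $i,j$. For these pairs $Q(W)_{ij}\le\bar w^2+o(1)$, so the right derivative of $\bar w$ is at most $F(\bar w^2)-\bar w+o(1)$. This is below a negative constant whenever $\bar w\in[x^*+\eta/2,K]$. For large $C$ we get $\bar w(t)\le x^*+\eta/2$, and Lemma 2(a) applies.

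For the lower bound we may assume $x^*>0$. Regularity lets us satisfy (7) with $x<x^*$ arbitrarily close to $x^*$ and $\alpha$ arbitrarily small. Call a set a *core* at a given time if it has at least $(1-\alpha)n$ vertices and $W_{ij}\ge x$ for all $i,j$ in it. The whole vertex set is a core at $T_0$, because $\sqrt n\,q\to\delta+sr>x^*$. We show that a core at $t_0$ produces one at $t_0+2T$.

Let $G$ consist of the core's quiet vertices for $[t_0,t_0+2T]$, so that $|G|\ge(1-3\alpha/2)n$. Put $y_j=|G|^{-1}\sum_{k\in G}W_{kj}$. Concavity of $F$ and (7) imply, for large $n$,
$$F_n((1-2\alpha)xy)\ge(1+\kappa)\min(y,x)\qquad(y\ge0).$$
Suppose that $i,j$ are quiet and that $W_{ki}\ge x$ for all $k\in G$. Then $Q(W)_{ij}\ge(1-2\alpha)xy_j$, and so
$$\dot W_{ij}\ge-W_{ij}+(1+\kappa)\min(y_j,x)-O(n^{-1/60}).\tag{11}$$
We use this inequality three times.

First, as long as $W\ge x$ on $G\times G$, any such entry equal to $x$ has positive derivative. So $W\ge x$ on $G\times G$ throughout the interval.

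Second, by Lemma 3, a set $G'$ of at least $(1-\alpha)n$ quiet vertices has $y_j\ge n^{-1/100}$ at time $t_0+T$. Averaging (11) over $i\in G$ gives $\dot y_j\ge\kappa y_j/2$ while $n^{-1/100}\le y_j\le x$. Within a further time $O(\log n)$, every $j\in G'$ therefore has $y_j\ge x$, and keeps this bound.

Third, after a further bounded time, (11) gives $W_{ij}\ge x$ for all $i\in G$ and $j\in G'$, and this also persists. From then on (11) applies to all $i,j\in G'$. So $G'$ is a core at $t_0+2T$.

There are fewer than $T_{\max}$ successive intervals, so w.o.p. the argument works in all of them. At every time up to $T_{\max}/2$ we then have $W[A,B]\ge x|A||B|-3\alpha xn^2$. Lemma 2(a) finishes the proof. ∎

### 2.6 Selection by Hubs

*Proof of Theorem 1.* With probability $1-O(n^{-28})$, every pair rings in $(0,T_0)$ and all outdegrees of $H$ stay below $\Delta$ during $[0,n]$. On this event $U(T_0)\subseteq H(T_0)=X(T_0)$, and $X$ follows the biased net rule during $[T_0,n]$. Thus
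$$Y(t)\subseteq U(t)\subseteq X(t)\subseteq H(t)\qquad(T_0\le t\le n).\tag{12}$$
Proposition 1 now gives the required upper bounds on $Y[A,B]$.

For the lower bounds, designate $r$ vertices as hubs. Say that a *hub event* occurs at time $a$ if every pair leaving a hub

- rings in $(a-1,a]$, with its last coin there below $d$, and
- does not ring in $(a,a+T_0]$.

This event has probability
$$\big((1-e^{-1})\,d\,e^{-T_0}\big)^{r(n-1)}=e^{-O(n\log n)}.\tag{13}$$
When it occurs, each pair of the other $n'=n-r$ vertices has at least $r$ shared parents in $Y$ throughout $[a,a+T_0]$. Such pairs are then updated with probability $q$. By monotonicity, a copy of $X$ started at time $a$ on these $n'$ vertices stays inside $Y$ forever.

Let $T'_{\max}$ be the horizon for $n'$ vertices, and split $[0,T'_{\max}/4]$ into blocks of length $T_0+1$. Hub events in different blocks are independent, so by (13) one occurs w.h.p. The time of the first is independent of the clocks and coins of the non-hub pairs. Condition on that time, and apply Proposition 1 to the corresponding copy of $X$. This gives the lower bounds for $Y(T'_{\max}/2)$, which is an equilibrium draw. ∎

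The outcome is not the one suggested by the edge count alone. A birth–death approximation of the kind studied by Di Giovacchino et al. would give density $x/\sqrt n$ a log weight of about $n^{3/2}\int_0^x\log(F(y^2)/y)\,dy$. When the upper root first appears, the integrand is negative between the lower and upper roots, so the approximation still favors the sparse state. It omits the much cheaper route through hubs.

## 3 Application to Networks of Fixed Baseline Degree

We now take $d=c/n$ for a constant $c>0$, as Butts (2018) does when varying network size. Then $\delta=0$, and the positive roots of (4) are given by $\lambda/\varphi(\lambda)^2=s^2$ with $\lambda=x^2$. Define
$$\gamma_r=\min_{\lambda>0}\frac{\lambda}{\varphi(\lambda)^2}.$$
The function being minimized tends to infinity at both ends, and its derivative has the sign of $\varphi-2\lambda\varphi'$. This last expression vanishes at 0 and tends to $r$. Its own derivative is
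$$e^{-\lambda}\Big(\frac{2\lambda^r}{(r-1)!}-\sum_{k<r}\frac{\lambda^k}{k!}\Big),$$
which changes sign once, from negative to positive. So $\lambda/\varphi(\lambda)^2$ decreases up to a unique minimizer $\lambda_r$ and then increases. It follows that $x^*=0$ for $s^2<\gamma_r$, and that for $s^2>\gamma_r$ the parameters are regular with $x^*>\sqrt{\lambda_r}$.

### 3.1 Location of the Transition

Below the threshold, Theorem 1 gives only mean degree $o(\sqrt n)$. The next lemma improves this to a constant. Let $D=(D_i)$ be the vector of outdegrees of $U(t)$.

**Lemma 4.** *If $\limsup n\sigma^2<\gamma_r$, there is a constant $C$ such that $\mathbf E\sum_iD_i^8=O(n)$, uniformly for $C\log n\le t\le n$.*

*Proof.* By monotonicity we may take $\sigma=s/\sqrt n$ with $s^2<\gamma_r$. Fix $\eta>0$, and let $T_0+C'\le t\le n$ with $C'$ from Proposition 1. With probability $1-O(n^{-28})$:

- $U\subseteq H$ and $|U|\le\eta n^{3/2}$;
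- all indegrees and outdegrees of $H$ are at most $2K\sqrt n$;
- all entries of $HH^TH$ are at most $C_1\sqrt n$, with $C_1$ independent of $\eta$.

The first statement is (12) with Proposition 1, and the second is a Chernoff bound. For the third, $(HH^TH)_{ij}$ counts edges from in-neighbors of $j$ to out-neighbors of $i$. Given row $i$ and column $j$ satisfying the degree bounds, it is at most $4K\sqrt n$ plus a binomial variable of mean at most $4K^3\sqrt n$.

On this event the operator norms of $U^T$ satisfy
$$\|U^T\|_{2\to2}^4\le\sum_{i,j}U_{ij}(UU^TU)_{ij}\le C_1\eta n^2,\qquad \|U^T\|_{\infty\to\infty}\le2K\sqrt n.$$
Riesz–Thorin interpolation gives $\|U^T\|_{8\to8}\le\|U^T\|_{2\to2}^{1/4}\|U^T\|_{\infty\to\infty}^{3/4}$. So $\sigma\|U^T\|_{8\to8}\le1/2$ if $\eta$ is small enough.

Now $D_i$ rises at rate at most $c+\sigma(U^TD)_i$ and falls at rate at least $(1-q)D_i$. By Hölder's inequality, on the same event the drift of $\Phi=\sum_iD_i^8$ is at most
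$$8\sum_i\Big[c(D_i+1)^7+\tfrac12(D_i+1)^8-(1-q)D_i(D_i-1)^7\Big]\le O(n)-\Phi.$$
Off the event, $\Phi$ and its drift are $O(n^9)$. Hence $\frac{d}{dt}\mathbf E\Phi\le O(n)-\mathbf E\Phi$, and the lemma follows. ∎

**Theorem 2.** *Let $d=c/n$.*

*(i) If $\limsup n\sigma^2<\gamma_r$, then $\mathbf E|Y|/(n-1)=c+O(\sigma)$.*

*(ii) If $\liminf n\sigma^2>\gamma_r$, then w.h.p. $|Y|/n>\max(\sqrt{\lambda_rn},\,1/\sigma)$.*

*(iii) If $n\sigma^2\to\infty$, then $\mathbf E|H\setminus Y|=o(\mathbf E|H|)$.*

*Proof.* Stationarity gives $\mathbf EY_{ij}=\mathbf Ef(S_{ij}(Y))$. In case (i), since $Y\subseteq U$, Lemma 4 yields
$$0\le\mathbf E|Y|-c(n-1)\le\sigma\,\mathbf E\sum_kD_k^2=O(\sigma n).$$

For (ii), choose $s$ with $\gamma_r<s^2<\liminf n\sigma^2$. Then $Y$ dominates the model with sibling parameter $s/\sqrt n$, to which Theorem 1 applies. We have $x^*>\sqrt{\lambda_r}$. Also $x^*=s\varphi((x^*)^2)<s(x^*)^2$, so $x^*>1/s$.

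For (iii), consider the same comparison model with $s$ large. Theorem 1 and the bound $f(k)\le d+(s/\sqrt n)\min(k,r)$ show that, in this model,
$$\liminf\mathbf E\min(S_{12},r)\ge x^*/s=\varphi((x^*)^2).$$
By monotonicity the same holds for $Y$. The right side tends to $r$ as $s\to\infty$. So $\Pr(S_{12}(Y)\ge r)\to1$ and $\mathbf EY_{12}=(1-o(1))q$. ∎

Thus the sibling bias either has a vanishing effect on the mean degree or raises it to at least order $\sqrt n$, except possibly when $n\sigma^2$ approaches $\gamma_r$. For any fixed $\sigma>0$, a large network is a dense Bernoulli digraph with a vanishing fraction of its edges removed.

### 3.2 Time to Coalescence

**Theorem 3.** *Let $d=c/n$. The following hold w.h.p.*

*(i) If $\limsup n\sigma^2<\gamma_r$, then $\tau=\Theta(\log n)$.*

*(ii) If $n\sigma^2\to s^2\in(\gamma_r,\infty)$, then $\log\tau=\Theta(n\log n)$.*

*(iii) If $\liminf n\sigma^2>\gamma_r$ and $\sigma\le(\log n)^{-2}$, then $\log\tau=\Omega(\sigma^{-2}/\log n)$.*

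*The lower bounds in (ii) and (iii) also hold for the total variation mixing time from the empty digraph.*

*Proof.* We treat (i) by contraction and the upper bound in (ii) by a hub event. For the remaining bounds we find a norm that $L$ is very unlikely to increase beyond a fixed level.

*Fast coalescence.* The number of disagreements $N=|U\setminus L|$ has drift
$$-N+\sum_{i\ne j}\big[f(S_{ij}(U))-f(S_{ij}(L))\big].$$
The sum is at most $2\sigma N\max_iD_i$, and also at most $n^2$. For $C\log n\le t\le n$, Lemma 4 gives $\Pr(\max_iD_i>1/(4\sigma))=O(n^{-3})$. Hence $\frac d{dt}\mathbf EN\le-\mathbf EN/2+O(1/n)$, and $\mathbf EN=O(1/n)$ after time $O(\log n)$. Conversely, w.h.p. some pair has not rung by time $\log n$. This proves (i).

*Upper bound in (ii).* Use a hub event with $r+1$ hubs. During $[a,a+T_0]$, all edges leaving hubs are present in both $L$ and $U$. Every other pair has at least $r$ shared parents in both, and so agrees once it has rung. The calculation (13) gives $\tau\le e^{O(n\log n)}$ w.h.p.

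*A norm for the sparse state.* Fix $1\le m\le n$. Let $\mathcal V$ be the set of nonnegative vectors of Euclidean length at most 1 with at most $m$ nonzero entries. Let $\mathbf e$ be the vector with all $n$ entries equal to $m^{-1/2}$. For a nonnegative matrix $M$, define
$$\nu(M)=\max\{a^TMb,\ b^TMa:\ a\in\mathcal V,\ b\in\mathcal V\cup\{\mathbf e\}\}.$$
Then $\nu(J)\le n$. Taking $a$ uniform on the $m$ largest outdegrees and $b=\mathbf e$ gives $\nu(y)\ge|y|/n$. We also have
$$\nu(M^TM)\le2\nu(M)^2.$$
Indeed, any $m$ coordinates of $Ma$ or of $Mb$ have Euclidean length at most $\nu(M)$. So the $m$ largest coordinates of $Mb$ contribute at most $\nu(M)^2$ to $\langle Ma,Mb\rangle$. The other coordinates are at most $\nu(M)/\sqrt m$, and contribute at most $\nu(M)\,\mathbf e^TMa\le\nu(M)^2$.

Set $\ell=1/(100\sigma)$, which tends to infinity. Modify $L$ by making all update probabilities zero whenever $\nu>\ell$. Call the result $\tilde L$; it agrees with $L$ until $\nu$ first exceeds $\ell$. Since $f(k)\le d+\sigma k$, its matrix $\tilde P$ of update probabilities always satisfies
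$$\tilde P_{ij}\le q,\qquad \nu(\tilde P)\le c+2\sigma\ell^2\le0.03\,\ell.$$

*Tail bounds.* Suppose that fixed weights $w_{ij}\ge0$ satisfy $\sum\tilde P_{ij}(e^{w_{ij}}-1)\le\mu$ in every state. The product
$$\prod_{i,j}\big(1+e^{-(t-u)}(e^{w_{ij}}-1)\tilde L_{ij}(u)\big)$$
starts at 1 and has drift at most $\mu e^{-(t-u)}$ times its value. Therefore
$$\mathbf E\exp\Big(\sum w_{ij}\tilde L_{ij}(t)\Big)\le e^\mu.\tag{14}$$

Round the entries of each vector in $\mathcal V$ up to multiples of $m^{-1/2}$. The rounded vectors lie in $2\mathcal V$. After scaling by $\sqrt m$ they are nonnegative integer vectors with sum at most $4m$, so there are at most $\binom{n+4m}{4m}$ of them. It suffices to bound $a^T\tilde L(t)b$ for these vectors and $\mathbf e$. Write $v_{ij}=a_ib_j$.

If both $a$ and $b$ are rounded vectors, then $\sum v_{ij}^2\le16$ and $\sum v_{ij}\tilde P_{ij}\le0.12\,\ell$. Following Friedman et al. (1989), we separate heavy and light pairs. Those with $v_{ij}>32/\ell$ contribute at most $\ell/2$. For the others, take $w_{ij}=\theta v_{ij}$ with $\theta=(\ell/32)\log(1/q)$. Then
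$$e^{\theta v_{ij}}-1\le\theta v_{ij}+(\ell v_{ij}/32)^2/q,$$
so (14) holds with $\mu=0.12\,\theta\ell+\ell^2/64$. Since $q\to0$,
$$\Pr(a^T\tilde L(t)b>\ell)\le e^{\mu-\theta\ell/2}\le\exp(-0.01\,\ell^2\log(1/q)).\tag{15}$$

If one of the vectors is $\mathbf e$, then $v_{ij}\le2/\sqrt m$ and $\sum v_{ij}\tilde P_{ij}\le0.06\,\ell$. Take $\theta=\sqrt m/2$, so that $e^{\theta v_{ij}}-1\le2\theta v_{ij}$. Then (14) gives
$$\Pr(a^T\tilde L(t)b>\ell)\le\exp(-0.44\,\ell\sqrt m).\tag{16}$$

For (ii), choose $m=n$. Then $\mathbf e\in\mathcal V$, so only (15) is needed, for at most $2^{10n}$ pairs. For (iii), choose $m=\lfloor(\ell/(40\log n))^2\rfloor$. There are then at most $3(n+1)^{8m}\le\exp(0.3\,\ell\sqrt m)$ pairs. In both cases $\Pr(\nu(\tilde L(t))>\ell)\le p$ for all $t$, where respectively
$$p=e^{-\Omega(n\log n)}\qquad\text{and}\qquad p=e^{-\Omega(\sigma^{-2}/\log n)}.$$

*Conclusion.* When $\nu$ first exceeds $\ell$, no clock rings during the next $n^{-2}$ time units with probability at least $1/e$. Comparing with the expected time spent above $\ell$, we find that $\nu(L)$ exceeds $\ell$ by time $t$ with probability at most $en^2(t+1)p$. This tends to 0 for $t=p^{-1/2}$. At that time, w.h.p. $L$ has mean degree at most $1/(100\sigma)$, while $Y\subseteq U$ has mean degree above $1/\sigma$ by Theorem 2(ii). The chain has neither coalesced nor mixed. ∎

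The slowdown therefore belongs to the chain itself, and better coalescence detection cannot remove it. In cases (ii) and (iii), ordinary simulation from the empty digraph stays far sparser than the equilibrium for longer than any polynomial time.

### 3.3 Numerical Example: The Dichotomized Bias

For $r=1$ we have $\varphi(\lambda)=1-e^{-\lambda}$, and $\lambda_1$ solves $e^\lambda=1+2\lambda$. Thus
$$\lambda_1=1.2564\ldots,\qquad\gamma_1=2.4554\ldots.$$
The transition occurs at $\sigma\approx1.567/\sqrt n$, and above it the mean degree exceeds $1.12\sqrt n$. (The same constant, from an equivalent equation, is the collapsibility threshold of random 2-complexes; see Aronshtam and Linial, 2016.)

Theorem 1 also suggests why the original experiment showed no jump. For general $\delta$, equation (4) reads $s=(x-\delta)/(1-e^{-x^2})$. The right side has negative derivative exactly where
$$\delta<x-\frac{e^{x^2}-1}{2x}.$$
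This bound is largest at $x^2=1/2$. Hence $x^*$ jumps as a function of $s$ if and only if
$$\delta<\frac{2-\sqrt e}{\sqrt2}=0.248\ldots.$$
The experiment used $n=25$ and $d=0.125$, so that $\sqrt n\,d=0.625$, well inside the smooth region. With $d=3/n$, the value of $\sqrt n\,d$ first falls below the critical one at $n=146$. These figures are substitutions into a limit theorem, and are not guarantees at finite $n$.

## 4 Extensions

Biased nets usually include parent and double-role biases as well as the sibling bias. These only raise the update probabilities. Consider any chain $Y'$ whose update probabilities are at least $f(S_{ij}(Y'))$. The relation $Y\subseteq Y'$ is preserved at every update, so Theorem 2(ii) holds for its equilibrium too. No combination of additional formation biases can therefore keep the mean degree bounded once $\liminf n\sigma^2>\gamma_r$.

This argument does not apply to the inhibitory biases of Butts (2024), which penalize large outdegrees directly. Our results indicate that some such mechanism is needed in large sparse networks even when the sibling bias is capped.

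## 5 Conclusion

Capping the sibling bias limits the density of the exploded phase, but leaves a discontinuous transition at $n\sigma^2=\gamma_r$. Its location can be found without a formula for the equilibrium, because hubs create the dense state much faster than fluctuations destroy it. The same threshold separates logarithmic from exponential coalescence time for the perfect sampler. We have not determined the behavior inside the critical window, the constant in the exponent of Theorem 3(ii), or an upper bound matching Theorem 3(iii).
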